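# Allowable Information and the Wisdom of Crowds: A Jury Theorem for Filtered Belief Revision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno (2019) proposed a notion of belief revision in which information can be credible, rejected or merely allowable, and left open how it ought to be classified. We derive a classification from the requirement that a society find the truth. Agents start with independent beliefs about a finite state space, each biased towards the true state. They repeatedly hear the beliefs of a randomly chosen peer and respond by a common memoryless policy. We show that no such policy guarantees convergence to the truth unless it uses allowable information, and that exactly one language-independent policy does guarantee it. That policy treats compatible testimony as credible and conflicting testimony as allowable. We also determine its speed in the large-population limit. With $k$ states, complete initial opinions and a factor-two advantage for the truth, the worst-case number of rounds is $k^{1/4}$, up to logarithmic factors.

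## 1 Introduction

In [4] the AGM theory of belief revision [1] was extended by a three-way classification of information. A *credible* item is accepted and a *rejected* item is ignored. An *allowable* item is not accepted, but the agent stops ruling it out. The resulting notion of filtered belief revision, introduced independently in [13], generalizes credibility-limited revision [15], which has only the first two categories.

Representation theorems are now available for many operators of these kinds [5, 6, 13, 14]. They describe the behavior that results from a classification. They do not say which classification an agent should use, or what she gains from the third category. This paper answers both questions in a setting where the information comes from other fallible agents.

Consider many physicians, each of whom has independently formed an opinion about the cause of an outbreak. The true cause is named more often than any single alternative, although perhaps by a small minority. Nobody collects or counts the opinions. From time to time each physician hears a colleague's current view and revises her own. We call a revision policy *wise* if, in a large population, everybody very probably ends up believing exactly the truth.

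We prove three results about memoryless policies shared by randomly matched agents.

1. A policy that does not use allowable information is not wise, whatever AGM function underlies it (Proposition 1).
2. Among the policies that do not depend on how finely the states are described, exactly one is wise (Proposition 2). It intersects compatible sets of states and takes the union of conflicting ones. We call it the *conciliatory* policy.
3. Suppose that each agent initially singles out one of $k$ states, and that the truth is at least twice as likely as any other state to be singled out. In the large-population limit, the conciliatory policy then needs $k^{1/4}$ rounds in the worst case, up to logarithmic factors (Proposition 3).

We also show that a known threshold for resistance to fabricated reports extends from two states to any finite number (Proposition 4).

Several lines of work are close to ours. Jury theorems for many alternatives [18] and for belief merging [11] rely on a central aggregator, which our agents lack. The intersection-or-union operation is due to Dubois and Prade [9]. Populations that pool sets of states have been studied by fixed-point analysis and simulation [17], and [8] finds the locally stable fixed points of the map (3) below for three states. To our knowledge, neither global convergence to the truth nor its rate was known for an arbitrary number of states.

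With two states, the conciliatory policy is the *undecided-state dynamics*, which is known to amplify majorities [2]. The usual extension of that dynamics to $k$ states discards both opinions after a conflict. It is not a filtered revision when $k>2$, and in large populations it takes about $k$ rounds in the worst case [3, 10] (see also [7]). Retaining the two conflicting opinions thus lowers the exponent from $1$ to $1/4$, at the cost of larger belief states.

Section 2 gives the definitions, and Sections 3 and 4 state the results. The proofs are in the Appendix.

## 2 Revision policies and societies

Let $\Omega$ be a finite set of states. A *belief state* is a non-empty set $A\subseteq\Omega$, consisting of the states that the agent considers possible.

Take a generalized choice structure in the sense of [4], with initial belief state $A$, in which every event is a possible item of information. Write $A\circ E$ for the belief state after information $E$. By Proposition 2 of [4], the structure is basic-AGM consistent if and only if, for every non-empty $E$,

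$$
A\circ E=\begin{cases}
A\cap E&\text{if } A\cap E\ne\varnothing\text{ and $E$ is credible},\\
E'&\text{if } A\cap E=\varnothing\text{ and $E$ is credible},\\
A\cup E'&\text{if } A\cap E=\varnothing\text{ and $E$ is allowable},\\
A&\text{otherwise},
\end{cases}\tag{1}
$$

where $E'$ is some non-empty subset of $E$.

**Definition 1.** A *policy* specifies, for every finite $\Omega$, an operation $\circ$ of the form (1). Both the classification of $E$ and the set $E'$ may depend on $A$. A policy is *language-independent* if, for every surjection $\pi:\Omega'\to\Omega$ and all non-empty $A,E\subseteq\Omega$,
$$\pi^{-1}(A)\circ\pi^{-1}(E)=\pi^{-1}(A\circ E).$$

Policies are memoryless, since the response depends only on $A$ and $E$. Language independence says that a distinction which appears neither in the beliefs nor in the information does not affect the outcome. In particular, it excludes prior preferences among the states in $E$.

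**Definition 2.** The *conciliatory policy* is
$$A\odot E=\begin{cases}A\cap E&\text{if }A\cap E\neq\varnothing,\\ A\cup E&\text{if }A\cap E=\varnothing.\end{cases}$$

In syntactic terms, the credible formulas are those consistent with the current beliefs, the rejected formulas are the contradictions, and all others are allowable. The underlying AGM function is full meet revision.

**Definition 3.** A *society* consists of $n$ agents who use the same policy. Their initial belief states are drawn independently from a distribution $\mu$. In each round every agent independently selects one of the $n$ agents uniformly at random. An agent in state $A$ who selects an agent in state $E$ moves to $A\circ E$. All moves are simultaneous.

**Definition 4.** The distribution $\mu$ is *competent* for the true state $\omega^*$ if, for every $\omega\ne\omega^*$,
$$\mu(S\cup\{\omega^*\})\ \ge\ \mu(S\cup\{\omega\})\qquad\text{for all }S\subseteq\Omega\setminus\{\omega^*,\omega\},\tag{2}$$
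with strict inequality for at least one $S$. A policy is *wise* if, for every $\Omega$, every $\omega^*$ and every $\mu$ competent for $\omega^*$, the probability that all agents eventually hold $\{\omega^*\}$ tends to $1$ as $n\to\infty$.

We say that initial opinions are *complete* if $\mu$ is concentrated on singletons. In that case competence means that the truth is more likely than each alternative, which is the assumption of [18]. In general, competence allows almost every agent to rule out the truth. It also allows that no agent initially holds $\{\omega^*\}$. Note that, by (1), unanimity is permanent under every policy.

## 3 Wise policies

**Proposition 1.** *Let $\omega\neq\omega'$. Suppose that a policy treats neither $\{\omega'\}$ in state $\{\omega\}$, nor $\{\omega\}$ in state $\{\omega'\}$, as allowable. Then one of the two states, call it $\omega^*$, has the following property. If each agent starts at $\{\omega^*\}$ with probability $q$ and at the other singleton otherwise, then for all $n$ and $t$ an agent holds $\{\omega^*\}$ after $t$ rounds with probability at most $q$. In particular, the policy is not wise.*

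Thus no memoryless AGM or credibility-limited policy is wise. For some true state, communication does not improve on individual judgment at all. The next proposition shows that allowable information removes this obstacle and determines how it must be used.

**Proposition 2.** *For a language-independent policy the following are equivalent:*

*(A) the policy is wise;*

*(B) it is the conciliatory policy.*

*Moreover, under the conciliatory policy and for each fixed competent $\mu$, all agents hold $\{\omega^*\}$ within $6\log n$ rounds with probability tending to $1$ as $n\to\infty$.*

There are $144$ language-independent policies. Within this class, wisdom requires three things:

1. compatible testimony is accepted;
2. conflicting testimony is never accepted;
3. conflicting testimony is never ignored.

## 4 Speed and fabricated reports

Let $k=|\Omega|\ge2$. Define the *large-population limit* of the conciliatory society by
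$$\mu_0=\mu,\qquad \mu_{t+1}=\text{the law of }A\odot B,\quad A,B\text{ independent with law }\mu_t.\tag{3}$$
An agent's state after $t$ rounds depends on at most $2^t$ initial states. These belong to $2^t$ distinct agents, except with probability at most $4^t/n$. Hence its law is within $4^t/n$ of $\mu_t$ in total variation.

**Proposition 3.** *There is an absolute constant $C$ such that the following hold for complete initial opinions.*

*(a) Let $1<\lambda\le2$ and $0<\varepsilon\le\frac12$. If $\mu(\{\omega^*\})\ge\lambda\,\mu(\{\omega\})$ for all $\omega\neq\omega^*$, then $\mu_t(\{\omega^*\})\ge1-\varepsilon$ whenever*
$$t\ \ge\ C\,k^{1/4}(\log k)^6\,\log\frac{k}{\varepsilon(\lambda-1)}.$$

*(b) Let $\mu(\{\omega^*\})=\frac2{k+1}$ and $\mu(\{\omega\})=\frac1{k+1}$ for $\omega\ne\omega^*$. For all sufficiently large $k$ and all $t\le k^{1/4}/(\log k)^C$,*
$$\mu_t(\{A:\omega^*\in A\})\ \le\ (\log k)^C/\sqrt k.$$

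Part (a) places no other restriction on the errors. Part (b) shows that the exponent is exact: before the stated time, almost nobody even considers the truth possible.

The intuition is as follows. The truth gains its advantage through intersections, and random sets begin to intersect when they contain about $\sqrt k$ states. The small sets produced by intersections regrow through unions like a critical branching process, which takes about $\sqrt z$ rounds to reach size $z$. One cycle of selection therefore lasts about $k^{1/4}$ rounds.

Now suppose that all agents start at $\{\omega^*\}$. Each report is independently replaced, with probability $\alpha\in(0,1)$, by a non-empty event chosen by an adversary. The threshold below was found in [19] for a continuous-time model with two opinions. Our addition is that further states do not help the adversary.

**Proposition 4.** *Let $\alpha^*=1-\sqrt3/2\approx0.134$, and let the policy be conciliatory.*

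*(a) If $\alpha\le\alpha^*$, then for every $\Omega$, every adversary and every $t$, an agent holds $\{\omega^*\}$ after $t$ rounds with probability at least $\frac23-o(1)$ as $n\to\infty$.*

*(b) If $\alpha>\alpha^*$ and every fabricated report is the same false singleton $\{\omega\}$, then the probability of holding $\{\omega\}$ tends to $1$ as $n\to\infty$ and then $t\to\infty$.*

Proposition 3 concerns the limit (3). The bound $4^t/n$ transfers it only to very large finite societies, and we do not know whether the same rate holds when $n$ is polynomial in $k$. No attempt has been made to optimize the logarithmic factors.

## Appendix

Logarithms are natural. Unless a dependence is indicated, $C$ and $c$ in estimates denote positive absolute constants, which may change from line to line.

### A.1 Proof of Proposition 1 and of (A) ⇒ (B)

For Proposition 1 we use the standard martingale argument for the voter model [16]. All agents remain at $\{\omega\}$ or $\{\omega'\}$. Let $r\in\{0,1\}$ indicate whether $\{\omega\}$ is accepted at $\{\omega'\}$, and let $r'$ indicate the reverse. Name the states so that $r\le r'$, and put $\omega^*=\omega$. The fraction $x_t$ of agents at $\{\omega^*\}$ satisfies
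$$\mathbb E[x_{t+1}\mid x_t]=x_t+(r-r')x_t(1-x_t)\le x_t .$$
So $\mathbb E x_t\le q$, which is the claim by symmetry among agents. Since unanimity is permanent, it is reached at $\{\omega^*\}$ with probability at most $q$. Taking $q=\frac23$ shows that the policy is not wise. ∎

Now let $\circ$ be language-independent. Collapse to a point each non-empty cell among
$$A\cap E,\qquad A\setminus E,\qquad E\setminus A,\qquad \Omega\setminus(A\cup E).$$
This shows that $A\circ E$ is a union of cells, and that the choice of cells depends only on which cells are non-empty.

If $A\subseteq E$, then $A\circ E=A=A\odot E$. Three patterns remain, each with the outer cell $\Omega\setminus(A\cup E)$ empty or not. They admit three, two and two responses respectively, which gives $3^2\cdot2^4=144$ policies.

Assume that $\circ$ is wise, and let $\omega^*=1$. Each example below is used twice: as it stands, and with an additional state that belongs to no initial belief state. This covers both possibilities for the outer cell.

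* *$A\cap E=\varnothing$.* The possible responses are $A$, $E$ and $A\cup E$. Proposition 1, applied to the states $1,2$, excludes the first two.
* *$E\subsetneq A$.* The possible responses are $A$ and $E$. Take $\mu(\{1\})=\frac23$ and $\mu(\{2\})=\frac13$. With probability tending to $1$, some agent reaches $\{1,2\}$ in the first round. If the response were $A$, she would stay there forever.
* *$A\cap E$, $A\setminus E$ and $E\setminus A$ are all non-empty.* The possible responses are $A$ and $A\cap E$. Take $\mu(\{1,2\})=\mu(\{1,3\})=\frac25$ and $\mu(\{2,3\})=\frac15$, which is competent. If the response were $A$, nobody would ever move.

Hence $\circ=\odot$. ∎

### A.2 A convergence lemma

A *measure* is a non-negative function $x$ on sets of states, with total mass $\|x\|$. Define two commutative and associative products:
$$(x\cdot y)(S)=\sum_{U\cap V=\varnothing,\ U\cup V=S}x(U)y(V),\qquad (x\wedge y)(S)=\sum_{U\cap V=S}x(U)y(V).$$
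Put $\nu_0=\mu_0$, and let $\nu_{t+1}$ be the restriction of $\mu_t\wedge\mu_t$ to non-empty sets. Then
$$\mu_{t+1}=\mu_t\cdot\mu_t+\nu_{t+1}.\tag{4}$$

Throughout, $B_0,B_1,\dots$ are independent and $B_u$ has law $\mu_u$. The central quantity is
$$Z(s,t)=\Big\|\prod_{u=s}^{t-1}2\mu_u\Big\|=2^{t-s}\,\mathbb P(B_s,\dots,B_{t-1}\text{ are pairwise disjoint}),$$
with $Z(t,t)=1$. It measures how much can be transmitted from round $s$ to round $t$ by unions alone.

Fix $\omega\ne\omega^*$. For $S\subseteq\Omega\setminus\{\omega^*,\omega\}$ put
$$a_t(S)=\mu_t(S\cup\{\omega^*\}),\quad b_t(S)=\mu_t(S\cup\{\omega\}),\quad c_t(S)=\mu_t(S\cup\{\omega^*,\omega\}),\quad d_t(S)=\mu_t(S).$$
By (3),
$$
\begin{aligned}
a_{t+1}&=a_t\wedge(a_t+2c_t)+2a_t\cdot d_t,\\
b_{t+1}&=b_t\wedge(b_t+2c_t)+2b_t\cdot d_t,\\
c_{t+1}&=c_t\wedge c_t+2c_t\cdot d_t+2a_t\cdot b_t .
\end{aligned}\tag{5}
$$

Write $x\preceq y$ if $\sum_S h(S)x(S)\le\sum_S h(S)y(S)$ for every $h\ge0$ that is non-increasing under inclusion. For such $h$, both $h(U\cap V)$ and $\mathbf 1[U\cap V=\varnothing]\,h(U\cup V)$ are non-increasing in $U$, and the first is at least the second. Hence both products are $\preceq$-monotone in each argument, and $x\cdot y\preceq x\wedge y$.

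**Lemma 1.** *Let $1<\lambda\le2$, $\Gamma\ge2$, $M\ge1$ and $0<\eta\le1$. Suppose that $\lambda b_0\preceq a_0$ and $c_0\preceq\Gamma a_0$ for every $\omega\ne\omega^*$, and that $Z(s,t)\le Me^{-\eta(t-s)}$ for all $s\le t$. Then, for $0<\varepsilon\le\frac12$, we have $\mu_t(\{\omega^*\})\ge1-\varepsilon$ whenever*
$$t\ge C_\Gamma\,\eta^{-1}\log(12M/\eta)\,L,\qquad L=\log\frac{k}{\varepsilon(\lambda-1)},$$
*where $C_\Gamma$ depends only on $\Gamma$.*

*Proof.* The relations $\lambda b_t\preceq a_t$ and $c_t\preceq\Gamma a_t$ hold for all $t$, by induction. The first is immediate from (5). For the second,
$$c_{t+1}\preceq\Gamma\,a_t\wedge c_t+2\Gamma\,a_t\cdot d_t+2\,a_t\wedge a_t\preceq\Gamma a_{t+1}.$$

We isolate the part of $b_t$ that has passed through $j$ stages of intersection. Put $b^0_t=b_t$ and, for $j\ge1$,
$$b^j_0=0,\qquad b^j_{t+1}=b^{j-1}_t\wedge(b^{j-1}_t+2c_t)+2b^j_t\cdot d_t .$$
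By induction, $0\le b^j_t\le b_t$ pointwise.

Let $\sigma_0=1/\lambda$, $\rho_j=(\sigma_j+2\Gamma)/(1+2\Gamma)$ and $\sigma_{j+1}=\rho_j\sigma_j$. Since $\rho_j-\sigma_j=2\Gamma(1-\rho_j)$, we have
$$\sigma_ja_t+2c_t\preceq\rho_j(a_t+2c_t).$$
Induction on $j$ and $t$ now gives $b^j_t\preceq\sigma_ja_t$. Moreover,
$$\frac1{\sigma_{j+1}}-1=\Big(\frac1{\sigma_j}-1\Big)\frac{1+\sigma_j+2\Gamma}{\sigma_j+2\Gamma},$$
so
$$\|b^j_t\|\le\sigma_j\le\frac1{\lambda-1}\Big(1+\frac1{1+2\Gamma}\Big)^{-j}.\tag{6}$$

The remainder $\bar b^j_t=b_t-b^j_t$ satisfies $\bar b^0_t=0$ and, for $j\geq1$,
$$\bar b^j_{t+1}=\bar b^{j-1}_t\wedge(b_t+b^{j-1}_t+2c_t)+2\bar b^j_t\cdot d_t .$$
The measure in parentheses has mass at most $2$, and $d_t\le\mu_t$. Therefore
$$\|\bar b^j_t\|\le Z(0,t)+2\sum_{s<t}\|\bar b^{j-1}_s\|\,Z(s+1,t).$$
For $R_j=\sup_te^{\eta t/2}\|\bar b^j_t\|$ this gives $R_j\le M+11MR_{j-1}/\eta$. Hence
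$$\|\bar b^j_t\|\le(12M/\eta)^je^{-\eta t/2}.\tag{7}$$

Let $\delta=\varepsilon/(4k(\Gamma+1))$. Taking $j=O_\Gamma(L)$ in (6) and (7), we obtain
$$\mu_t(\omega^*\notin A)\le\sum_{\omega\ne\omega^*}\|b_t\|\le\delta$$
for all $t$ beyond some $T=O_\Gamma(\eta^{-1}\log(12M/\eta)L)$.

It remains to eliminate the false states that accompany $\omega^*$. From $\|c_t\|\le\Gamma\|a_t\|$ and $\|a_t\|+\|c_t\|\le1$ we get $\|c_t\|\le\Gamma/(\Gamma+1)$. For $t\ge T$ we have $\|b_t\|+\|d_t\|\le\delta$, so (5) gives
$$\|c_{t+1}\|\le\frac{\Gamma}{\Gamma+1}\|c_t\|+2\delta .$$
After $O_\Gamma(L)$ further rounds, $\|c_t\|\le3(\Gamma+1)\delta$. From then on,
$$1-\mu_t(\{\omega^*\})\le\delta+\sum_{\omega\neq\omega^*}\|c_t\|\le\varepsilon.\qquad∎$$

### A.3 Proof of (B) ⇒ (A) and of the bound $6\log n$

Let $\mu$ be competent. At most $k$ non-empty sets can be pairwise disjoint, so $Z(s,t)\le(2e)^ke^{-(t-s)}$. We show that the other hypotheses of Lemma 1 hold after finitely many rounds.

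By (5),
$$a_{t+1}-b_{t+1}=(a_t-b_t)\wedge(a_t+b_t+2c_t)+2(a_t-b_t)\cdot d_t .$$
So, by (2), $a_t-b_t$ is non-negative and non-zero for every $t$.

The sets in the support of $\mu$ that contain $\omega^*$ have intersection $\{\omega^*\}$, because $a_0\neq0$ for every $\omega$. The intersection of any $2^t$ of them, repetitions allowed, lies in the support of $\mu_t$. Hence $a_t(\varnothing)>0$ once $2^t\ge k$, and then
$$(a_{t+1}-b_{t+1})(\varnothing)\ge\|a_t-b_t\|\,a_t(\varnothing)>0 .$$
Fix such a $t$ and let $\gamma>0$ be the minimum of the left side over $\omega$. Every measure of mass at most $1$ is $\preceq$ the unit mass at $\varnothing$. Thus
$$(1+\gamma)b_{t+1}\preceq a_{t+1},\qquad c_{t+1}\preceq a_{t+1}/\gamma.$$
Lemma 1, started at round $t+1$, shows that the mass of $\{\omega^*\}$ tends to $1$.

We pass to the finite society. Let $u_t$ be the fraction of agents whose state properly contains $\{\omega^*\}$, and $y_t$ the fraction whose state omits $\omega^*$. Given the configuration at round $t$,
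$$\mathbb E u_{t+1}\le u_t^2+2y_t,\qquad \mathbb E y_{t+1}\le y_t^2+2u_ty_t .$$
So $V_t=u_t+4y_t$ satisfies $\mathbb E V_{t+1}\le\frac58V_t$, conditionally, whenever $V_t\le\frac1{16}$.

Choose $T$ with $\mu_T(\{\omega^*\})\ge1-\varepsilon$. Then $\mathbb EV_T\le4(\varepsilon+4^T/n)$. By optional stopping, $V_t$ exceeds $\frac1{16}$ at some $t\ge T$ with probability at most $16\,\mathbb EV_T$. A non-zero value of $V_t$ is at least $1/n$. Therefore
$$\mathbb P(V_{T+s}>0)\le64(\varepsilon+4^T/n)+n(5/8)^s .$$
Take $s=\lceil5\log n\rceil$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### A.4 Proof of Proposition 3(a)

The task is to show that $Z(s,t)$ decays on the time scale $k^{1/4}$.

Number the states so that $\mu(\{1\})\ge\dots\ge\mu(\{k\})$. Call a measure $x$ *shifted* if $x(S\cup\{i\})\ge x(S\cup\{j\})$ whenever $i<j$ and $i,j\notin S$. Sums and products $x\cdot y$ of shifted measures are shifted, by termwise comparison. So is $x\wedge x$, by the comparison of the intersection terms in (5) applied to the pair $i,j$. Hence all $\mu_t$ and $\nu_t$ are shifted.

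Divide $\Omega$ into $r=\lfloor\log_2k\rfloor+1$ *layers*
$$L_j=\{i\in\Omega:2^j\le i<2^{j+1}\}.$$
Give each state of $L_j$ the weight $2^{-j/2}$, which is at least $k^{-1/2}$, and let $w(S)$ be the total weight of $S$. A tuple $(S_1,\dots,S_m)$ is *light* if $\sum_iw(S_i)\le\frac14$.

The next two lemmas say that disjointness costs little for light tuples and much for heavy ones.

**Lemma 2.** *If $x_1,\dots,x_m$ are shifted, then*
$$\sum_{(S_1,\dots,S_m)\text{ light}}\ \prod_ix_i(S_i)\ \le\ 2\,\|x_1\cdots x_m\| .$$

*Proof.* We use a switching argument. Take a light tuple with $n_j$ occurrences of states from $L_j$. Then $n_0=0$ and $n_{j-1}+n_j\le2^{j/2}/4\le2^{j-2}$.

Call an occurrence of a state in $S_i$ a *repeat* if the state also lies in an earlier set. Replace each repeat from $L_j$, in turn, by a state of $L_{j-1}$ that is neither in the tuple nor already used. There are at least $2^{j-2}$ choices each time. The result is a pairwise disjoint tuple $T$ of weight at most $\sqrt2/4$. By shiftedness, $\prod x_i(T_i)\ge\prod x_i(S_i)$.

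Let $\varphi$ map each new state to the state it replaced. The replaced state still occurs in $T$, and the pair $(T,\varphi)$ determines the original tuple and all the choices. Give $(T,\varphi)$ a coefficient with one factor $2^{2-j}$ for each replaced repeat from $L_j$. The coefficients arising from one light tuple sum to at least $1$.

For a fixed $T$ with $n'_j$ states in $L_j$, the sum of the coefficients over all $\varphi$ is at most
$$\prod_j\big(1+n'_j2^{2-j}\big)^{n'_{j-1}}\le\exp\Big(2^{3/2}\Big(\sum_jn'_j2^{-j/2}\Big)^2\Big)\le\exp(2^{3/2}/8)<2 .$$
Summing over $T$ proves the lemma. ∎

**Lemma 3.** *Let $S_1,\dots,S_m$ be independent random sets with shifted laws. Given all the numbers $|S_i\cap L_j|$, the probability that the sets are pairwise disjoint is, for each $j$, at most*
$$\exp\Big(-\sum_{i<i'}w(S_i\cap L_j)\,w(S_{i'}\cap L_j)\Big).$$

*Proof.* Conditionally, the sets $S_i\cap L_j$ are independent, have fixed sizes $z_i$, and have shifted laws on $L_j$. We claim that making one of these laws uniform cannot decrease the probability that they are disjoint.

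Let $x$ be that law, supported on sets of size $z$, and let $y$ be the $\cdot$-product of the other laws. The probability is $\sum_Sx(S)g(S)$, where
$$g(S)=\sum_{V\cap S=\varnothing}y(V).$$
The $z$-subsets of $L_j$ form a distributive lattice under componentwise comparison of their increasing enumerations. On this lattice $x$ is non-increasing, and $g$ is non-decreasing because $y$ is shifted.

The FKG inequality [12] states that two non-decreasing functions on a finite distributive lattice are non-negatively correlated under the uniform distribution. So $\sum_S x(S)g(S)$ is at most the average of $g$, which proves the claim.

Uniform laws are shifted, so we may make all the laws uniform in turn. The probability is then at most $\exp(-\sum_{i<i'}z_iz_{i'}/|L_j|)$, and $|L_j|\le2^j$. ∎

From now on let $\eta=k^{-1/4}/20$. The next lemma is the source of the exponent $1/4$.

**Lemma 4.** *For all $s\le t$,*
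$$2^{t-s}\,\mathbb P\big((B_s,\dots,B_{t-1})\text{ is light}\big)\le Ck^4e^{-2\eta(t-s)}.$$

*Proof.* Let $\hat x$ denote the image of a measure $x$ under $w$, and let $*$ denote convolution. Define
$$D_0=\hat\nu_0,\qquad D_{t+1}=D_t*D_t+\hat\nu_{t+1}.$$
Expanding (4) writes $\mu_t$ as a sum of products of the measures $\nu_u$, and $D_t$ is the sum of the corresponding convolutions. Hence $\hat\mu_t\le D_t$, and Lemma 2 gives $D_t([0,\frac14])\le2$.

Put $\theta=4\log(256k)$ and $\delta=\frac12k^{-1/2}$. With all integrals taken over $[0,\frac14]$, let
$$g_t=\int e^{-\theta x}\,dD_t,\qquad f_t=\int e^{-2\theta x}\,dD_t,\qquad q_t=\int e^{-\theta x}\,d\hat\nu_{t+1}.$$
These measures live on $x\ge k^{-1/2}$, where $e^{-\theta x}\le1-\delta$. Also $4e^{-\theta/4}=\delta^2/16$. Therefore
$$g_t\le2,\quad f_t\le(1-\delta)g_t,\quad f_{t+1}\le f_t^2+(1-\delta)q_t,\quad g_{t+1}\ge g_t^2+q_t-\frac{\delta^2}{16}.$$

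Let $\Delta_t=g_t-f_t\ge\delta f_t$, $\kappa=\delta^2/4$ and $H_t=\Delta_t+\kappa$. Note that
$$\tfrac12\Delta_t^2-2\kappa f_t\ge\tfrac12\delta^2(f_t^2-f_t)\ge-\delta^2/8 .$$
Consequently
$$
\begin{aligned}
H_{t+1}&\ge2f_tH_t+\Delta_t^2-2\kappa f_t+\delta q_t+\kappa-\delta^2/16\\
&\ge2f_tH_t+\tfrac12(\Delta_t^2+\kappa^2)+\delta q_t\\
&\ge 2f_tH_t+\tfrac14H_t^2+\delta q_t\ \ge\ H_t\big(2f_t+\sqrt{\delta q_t}\big).
\end{aligned}\tag{8}
$$
Put $\zeta=\sqrt\delta/4\le\frac15$. If $f_t>0$, Bernoulli's inequality gives
$$2f_t+\sqrt{\delta q_t}\ \ge\ 2f_t\big(1+\sqrt{q_t}/f_t\big)^{2\zeta}\ \ge\ 2f_t\big(f_{t+1}/f_t^2\big)^{\zeta}.\tag{9}$$

We claim that
$$\prod_{u=s}^{t-1}2f_u\le(96k)^2\,2^{-\zeta(t-s)}.\tag{10}$$
This is clear if some $f_u$ is zero or if all are below $\frac14$. Otherwise let $v$ be the last index in $[s,t)$ with $f_v\ge\frac14$. Put $P=\prod_{u=s}^v2f_u$ and $m=v-s+1$.

Multiply (8) over $s\le u\le v$, using (9) for $u<v$. Since $\kappa\le H_u\le3$,
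$$48k\ \ge\ \frac{H_{v+1}}{H_s}\ \ge\ P\Big(\frac{2^mf_v^2}{f_sP}\Big)^{\zeta}\ \ge\ \tfrac12P^{1-\zeta}\,2^{\zeta m}.$$
So $P\le(96k)^22^{-\zeta m}$. The factors after $v$ are at most $\frac12$, and (10) follows.

Finally, the quantity in the lemma is at most $e^{\theta/2}\prod_{u=s}^{t-1}2f_u$. Here $e^{\theta/2}=(256k)^2$ and $\zeta\log2\ge2\eta$. ∎

We can now bound $Z$. Read $B_s,\dots,B_{t-1}$ in order, closing a *block* as soon as its weight exceeds $\frac14$. This produces $J$ closed blocks and a light remainder. Let $Z_J(s,t)$ be the contribution to $Z(s,t)$ of the sequences with $J$ closed blocks.

The blocks are determined by the numbers $|B_u\cap L_j|$. Each closed block has weight above $1/(4r)$ in some layer, and at least $J/r$ blocks do so in the same layer. By Lemma 3, the conditional probability of disjointness is at most $\exp(-J(J-r)/(32r^4))$.

A closed block without its last term is light. Apply Lemma 4 to each block and to the remainder, extract a factor $e^{-\eta(t-s)}$, and sum the geometric series over the lengths. This gives
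$$Z_J(s,t)\le e^{-\eta(t-s)}\,(Ck^5)^{J+1}\exp\Big(-\frac{J(J-r)}{32r^4}\Big).\tag{11}$$
Summing over $J$,
$$Z(s,t)\le\exp\big(C(\log k)^6\big)\,e^{-\eta(t-s)}.\tag{12}$$
For complete initial opinions, $c_0=0$ and $\lambda b_0\le a_0$. Lemma 1 with $\Gamma=2$ proves part (a). ∎

### A.5 Proof of Proposition 3(b)

Let $k$ be large, $\ell=\log k$, $\Lambda=\ell^{11}$ and $\tau=\lfloor k^{1/4}\rfloor$. All times below are at most $\tau$. Call a quantity *negligible* if it is at most $\exp(-c\ell^7)$. By (12), it stays negligible when multiplied by a power of $k$ or by a bounded number of factors $Z$.

Realize $\mu_t$ at the root of a complete binary tree of height $t$. The leaves, at level $0$, are independent with law $\mu$, and each internal node applies $\odot$ to its children. Call a node *carried* if each of its proper ancestors has disjoint children. Carried nodes of one level hold disjoint subsets of the root's set.

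Consider a node at level $s$ holding $B$. The siblings along its path to the root are distributed as $B_s,\dots,B_{t-1}$, independently of its subtree. The node is carried exactly when $B,B_s,\dots,B_{t-1}$ are pairwise disjoint. Hence, for any property $\mathcal P$ of subtrees of height $s$,
$$\mathbb P(\text{some carried node at level $s$ has }\mathcal P)\le\mathbb P(\mathcal P)\,Z(s,t).\tag{13}$$

Write $\sharp A=|A\setminus\{\omega^*\}|$. Every $\mu_t$ is symmetric in the false states. So, if $A$ has law $\mu_t$ and $V$ is independent of $A$, then given $V$, $\sharp A$ and whether $\omega^*\in A$,
$$\mathbb P(A\cap V=\varnothing)\le e^{-\sharp A\,\sharp V/k},\qquad\mathbb P\big(\sharp(A\cap V)\ge j\big)\le\frac1{j!}\Big(\frac{\sharp A\,\sharp V}{k-1}\Big)^j.\tag{14}$$

**Step 1: $\mu_t(|A|>\Lambda\sqrt k)$ is negligible.**

The probability that some node has disjoint children with $\sharp A\,\sharp B>2\tau k$ is at most $2^\tau e^{-2\tau}$, which is negligible. Outside this event, the maximum of $(\sharp A)^2$ grows by at most $6\tau k$ per level. Every node then has $\sharp A\le3k^{3/4}$.

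Combining this with (11), (13) and (14), the following hold except with negligible probability:

* every carried node formed by intersection has size at most $101\sqrt k$;
* every carried node formed by union has a child of size at most $\ell^4\sqrt k+1$;
* the sequence of siblings above each carried node has fewer than $\ell^6$ closed blocks.

Descend from the root, always to a larger child, until a leaf or an intersection is reached. The root's set is the union of that node's set and the siblings passed. A light tuple has total size at most $\sqrt k/4$. So the root has size at most
$$101\sqrt k+(\ell^6+1)(\ell^4+1)\sqrt k\le\Lambda\sqrt k .$$

It follows that sequences of total size above $\Lambda^2\sqrt k$ contribute negligibly to $Z(s,t)$. Indeed, such a sequence has at least $\ell^6$ closed blocks or a term larger than $\Lambda\sqrt k$. The first case is covered by (11). The second contributes at most
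$$\sum_u2\,Z(s,u)\,\mu_u(|A|>\Lambda\sqrt k)\,Z(u+1,t).$$

**The induction.** Let $p_t=\mu_t(\omega^*\in A)$. We prove that
$$p_t\le\Lambda^2/\sqrt k\qquad\text{for }t\le k^{1/4}/\Lambda^7.\tag{15}$$
Put $y=\sqrt k/(10\Lambda)$, and let $t_0$ be least with $2^{t_0}>y$. The union bound $p_t\le2^{t+1}/k$ settles $t\le t_0$. Fix $t>t_0$ in the stated range, and assume (15) at all earlier times.

**Step 2: both large and small sets are common.**

Let $\beta_s=\mu_s(|A|>y)$ and $\gamma_s=\mu_s(|A|\le k^{1/8})$. We claim that
$$\beta_s\ge c\Lambda^{-2},\qquad\gamma_s\ge c\Lambda^{-6}\qquad(t_0\le s<t).\tag{16}$$

By (14), a set of size at most $y$ and one of size at most $\Lambda\sqrt k$ share a false state with probability at most $\frac14$. Two independent sets both contain $\omega^*$ with probability $p_s^2$. With Step 1, this gives
$$\beta_{s+1}\ge\tfrac32\beta_s(1-\beta_s)-k^{-1/2}.\tag{17}$$
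Two sets larger than $y/2$ intersect with probability at least $c\Lambda^{-2}$. By Step 1 and (14), an intersection larger than $k^{1/8}$ has negligible probability. So
$$\gamma_{s+1}\ge c\Lambda^{-2}\mu_s(|A|>y/2)^2-k^{-1}.\tag{18}$$

We have $\beta_{t_0}\ge\frac12$, since with at least that probability all $2^{t_0}\le2y$ leaves differ. There are then two cases.

* If $\beta_s>\frac14$, then $\mu_{s-1}(|A|>y/2)\ge\frac18$. By (18), $1-\beta_s\ge\gamma_s\ge c\Lambda^{-2}$. By (17), $\beta_{s+1}\ge c_1\Lambda^{-2}$ for an absolute constant $c_1>0$.
* If $c_1\Lambda^{-2}\le\beta_s\le\frac14$, then (17) gives $\beta_{s+1}\ge\beta_s$.

This proves the first part of (16). The second follows from (18), and from the first case when $s=t_0$.

By Step 1 and the induction hypothesis, (16) remains true if we count only sets that omit $\omega^*$ and have size at most $\Lambda\sqrt k$.

**Step 3: sharper bounds on $Z$.**

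For $t_0\le s\le v\le t$, let $N(s,v)$ be the contribution to $Z(s,v)$ of sequences of total size at most $y$. We have $N(s,s)=1$. For $s<v$, consider a tree of height $v$. At most one carried node at level $s$ has size above $y$ while its siblings have total size at most $y$, since such a node holds more than half of the root's set. By (14) and (16), the expected number of such nodes is at least $c\Lambda^{-2}N(s,v)$. Hence
$$N(s,v)\le C\Lambda^2.$$

For $v<t$ put
$$X(v)=2^{t-v}\,\mathbb E\big[\,|B_v|\,;\ B_v,\dots,B_{t-1}\text{ pairwise disjoint}\big].$$
The sizes of the carried nodes at level $v$ sum to at most the size of the root, whose mean is at most $2\Lambda\sqrt k$. Let $B$ be an independent copy of $B_v$. Exchanging the roles of $B$ and $B_v$ gives
$$2^{t-v}\,\mathbb E\big[\,|B_v|\,;\ B,B_v,\dots,B_{t-1}\text{ pairwise disjoint}\big]\le2\Lambda\sqrt k .$$
By Step 1 we may restrict attention, with negligible error, to sequences $B_v,\dots,B_{t-1}$ of total size at most $\Lambda^2\sqrt k$.

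If $v\ge t_0$, then $B$ avoids such a sequence with probability at least $c\Lambda^{-6}$, by (14) and (16). If $v=0$, then $B$ is a singleton and avoids it with probability at least $\frac12$. Thus
$$X(v)\le C\Lambda^7\sqrt k\quad(v\ge t_0),\qquad Z(0,t)=X(0)\le5\Lambda\sqrt k .$$

If a sequence has total size above $y$, then the terms whose predecessors have total size at most $y$ themselves have total size above $y$. Dropping the disjointness constraints between the terms before $v$ and the rest, we obtain, for $t_0\le s\le t$,
$$Z(s,t)\le N(s,t)+\frac1y\sum_{v=s}^{t-1}N(s,v)X(v)\le Ct\Lambda^{10}.$$

**Step 4: conclusion.**

If the root contains $\omega^*$, follow $\omega^*$ down through unions. We reach either a carried leaf or a carried node both of whose children contain $\omega^*$. By (13),
$$p_t\le p_0Z(0,t)+\sum_{s<t}p_s^2\,Z(s+1,t).$$
For $s<t_0$ use $p_s\le2^{s+1}/k$ and $Z(s+1,t)\le2^{t_0-s-1}Z(t_0,t)$. These terms sum to at most $Z(t_0,t)/k$. For the others use Step 3 and the induction hypothesis. Altogether,
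$$p_t\le\frac{10\Lambda}{\sqrt k}+\frac{Ct^2\Lambda^{14}}k\le\frac{10\Lambda+C}{\sqrt k}\le\frac{\Lambda^2}{\sqrt k}.$$
This proves (15), and with it part (b). ∎

### A.6 Proof of Proposition 4

Give a belief state the sign $+1$ if it equals $\{\omega^*\}$, $0$ if it properly contains $\{\omega^*\}$, and $-1$ otherwise. If $A$ and $E$ have signs $i$ and $j$, then $A\odot E$ has sign at least $\operatorname{sgn}(i+j)$. Equality holds when $A,E\subseteq\{\omega^*,\omega\}$.

Since $\operatorname{sgn}(i+j)$ is monotone, we can compare any adversary with the one who always reports $\{\omega\}$, using the same random choices. Every agent's sign is always at least as high under the former. So it suffices to study the latter.

In the large-population limit, let $x,u,y$ be the fractions with signs $+1,0,-1$. Reports have sign $+1$ with probability $X=(1-\alpha)x$ and sign $-1$ with probability $Y=(1-\alpha)y+\alpha$. The dynamics is
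$$x'=x(1-Y)+uX,\qquad y'=y(1-X)+uY .$$
This map is continuous and preserves stochastic dominance. Its orbit from $x=1$ therefore decreases to the greatest fixed point.

The only fixed point with $x=0$ has $y=1$. Those with $x>0$ are exactly
$$(x,u,y)=\frac{(1,\rho,\rho^2)}{1+\rho+\rho^2},\qquad\text{where }\rho\ge0\text{ and }\alpha=\frac{\rho-\rho^2}{1+2\rho}.$$
The last function rises from $0$ to its maximum $\alpha^*$ at $\rho=(\sqrt3-1)/2$, where $x=\frac23$. So for $\alpha\le\alpha^*$ there is a fixed point with $x\ge\frac23$, which gives (a). For $\alpha>\alpha^*$ the only fixed point has $y=1$, which gives (b). ∎
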